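\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ch}{\mathrm{ch}}

\begin{document}

\title{On the Robustness of the Primal-Dual Method of Multipliers with Kalman Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual method of multipliers (PDMM) solves a quadratic problem over a tree in finitely many iterations when its edge weights follow the Riccati recursion of the Kalman filter. This holds whether the nodes are updated synchronously, in a forward-backward sweep, or in any other order. We ask what the same weights do when the quadratic is only a model, and the true costs are convex with curvature between $\kappa^{-1/2}$ and $\kappa^{1/2}$ times that of the model. The three updating schemes then behave very differently. The worst-case convergence factor of the sweep, which is the schedule of the Kalman smoother, is exactly $\kappa-1$, and the sweeps converge on all problems if and only if $\kappa\le 2$. Synchronous PDMM converges for every $\kappa$, with the tight factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per $2h$ iterations on a tree of height $h$. The threshold for convergence in every order on trees with at most $n$ nodes is $\kappa=1+\Theta(1/\log^2 n)$. None of these quantities depends on the dimensions of the variables or on the conditioning of the constraints.
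\end{abstract}

\section{Introduction}

Many estimation and learning tasks over networks ask for the minimum of a sum of local convex costs, with linear constraints between neighboring nodes. The alternating direction method of multipliers (ADMM) and the primal-dual method of multipliers (PDMM) \cite{ZH} solve such problems by local computation and the exchange of messages. Their speed depends heavily on the weights attached to the edge constraints.

Several convergence results are available for these methods. PDMM is a form of Peaceman-Rachford splitting, and with a scalar weight it converges geometrically for smooth strongly convex costs \cite{SHK}. Rates and weight selection for ADMM are studied in \cite{GB,MLG}, and a variant for hierarchical networks in \cite{NWN}. These rates involve spectral quantities of the constraint matrices or of the graph. Asynchronous PDMM has been analyzed for cyclic updating \cite{ZH}.

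For quadratic costs over a tree much more is known. Zhang, Kleijn and Heusdens \cite{ZKH} build matrix weights recursively from the leaves to a root. On the chain of a state-space model these are the error covariances of the Kalman filter, so we call them \emph{Kalman weights}. It is proved in \cite{ZKH} that synchronous PDMM then terminates after $2h+1$ iterations, where $h$ is the height of the tree, and that asynchronous PDMM terminates after one forward and one backward pass. The authors note that termination also holds for any order in which every node keeps being selected. Sinha and de Sturler \cite{SdS} recently refined the termination time for separable quadratic consensus problems.

Termination rests on an exact cancellation, which requires the weights to be computed from the true, constant Hessians. This fails when a noise covariance is misspecified in the weights, or when a quadratic loss is replaced by another convex loss, as in generalized Kalman smoothing \cite{ABLLP}. It is suggested in \cite[Remark~3]{ZKH} that the weights should still be based on Hessians in the general convex case. How wrong may these Hessians be, and does the answer depend on the updating scheme?

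In this work we answer the question for all three schemes of \cite{ZKH}. We allow the curvature of each cost to vary, from point to point and from direction to direction, between $\kappa^{-1/2}$ and $\kappa^{1/2}$ times that of the quadratic model. Table~\ref{tab} lists the results. The main one is that a forward-backward sweep contracts the error by the factor $\kappa-1$ on every tree, and that this factor cannot be improved even for scalar time-invariant state-space models. In particular, multiplying the exact Kalman weights by a constant preserves convergence of the sweeps on all quadratic problems if and only if that constant lies in $[1/\sqrt2,\sqrt2]$.

\begin{table}[h]
\caption{PDMM with Kalman weights on a tree with $n$ nodes and height $h$}
\label{tab}
\centering
\begin{tabular}{llll}
\hline
Updating scheme & Tolerated mismatch & Worst-case factor & Results\\
\hline
synchronous & every $\kappa$ & $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per $2h$ iterations & Theorem~\ref{thm:syn}\\
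forward-backward & $\kappa\le2$ & $\kappa-1$ per sweep & Theorems~\ref{thm:sweep} and \ref{thm:sharp}\\
arbitrary order & up to $\kappa=1+\Theta(1/\log^2n)$ & & Theorems~\ref{thm:any} and \ref{thm:bad}\\
\hline
\end{tabular}
\end{table}

Our work is related to three other lines of research. First, Peaceman-Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if each iteration projects exactly onto the whole constraint set \cite{GB}, and for state-space constraints this projection is a structured linear solve \cite{OSB}. On chains, the resulting order $h\sqrt\kappa$ of communication rounds matches the lower bound in \cite{SBBLM}. The new point of Theorem~\ref{thm:syn} is that unmodified PDMM attains this factor with no inner loop. Second, double sweep Schwarz methods also terminate when their transmission conditions are exact, and they converge when the reflection coefficients are small enough \cite{NN,GZ}. We know of no exact threshold in that literature which is uniform in the number of subdomains and covers nonlinear problems. Third, the classical theory of arbitrary updating orders \cite{CM,BT} rests on contraction in a weighted maximum norm, whereas a PDMM iteration is in general only nonexpansive in a Euclidean norm.

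The proofs use several known ideas. Writing a node as a lossless scattering junction with one reflection-free port comes from wave digital filters \cite{Fet}, and scattering variables were applied to optimization in \cite{BL}. The energy comparison behind Theorem~\ref{thm:syn} is in the spirit of Haraux's argument for damped wave equations \cite{Har}. Theorem~\ref{thm:any} uses a Besov norm under monotone changes of time, a subject studied in \cite{BS}. Theorem~\ref{thm:bad} uses the logarithmic growth of triangular truncation \cite{KP}, which Oswald \cite{Osw} used to produce slow Gauss-Seidel iterations. All the estimates that we need are proved below.

The paper proceeds as follows. Section~\ref{sec:prob} defines the problem, and Section~\ref{sec:pdmm} recalls PDMM and derives its scattering form. Section~\ref{sec:conv} analyzes the three updating schemes. Section~\ref{sec:kal} turns to Kalman smoothing and shows that the factor $\kappa-1$ is exact. Section~\ref{sec:end} concludes.

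\section{Problem Definition}
\label{sec:prob}

\subsection{Notations}

Let $(\mathcal V,\mathcal E)$ be a tree with $n\ge2$ nodes and root $r$. Node $i$ has neighbors $\mathcal N_i$, children $\ch(i)$, depth $\ell(i)$ and, if $i\ne r$, parent $p(i)$. The height is $h=\max_i\ell(i)$. A message is \emph{upward} if it is sent to a parent and \emph{downward} otherwise.

We write $[y;y']$ for vertical concatenation. A vector without its node index is the concatenation over all nodes. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|y\|_M^2=y^TMy$.

\subsection{Decomposable convex optimization with a quadratic model}

We consider the problem
\begin{equation}
\min_x\ \sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{i|j}x_i+A_{j|i}x_j=c_{ij},\quad (i,j)\in\mathcal E,
\label{eq:prob}
\end{equation}
where the functions $f_i$ are real-valued and all dimensions are finite but arbitrary. Each node also has a quadratic $q_i(x_i)=\frac12x_i^T\Sigma_ix_i$ with $\Sigma_i\succeq0$. The rooted tree and the matrices $\Sigma_i$ and $A_{i|j}$ form the \emph{model}.

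\begin{assumption}
\label{as:1}
For some $\kappa\ge1$ and all $i$, the functions $f_i-\kappa^{-1/2}q_i$ and $\kappa^{1/2}q_i-f_i$ are convex.
\end{assumption}

For twice differentiable costs this says that $\kappa^{-1/2}\Sigma_i\preceq\nabla^2f_i\preceq\kappa^{1/2}\Sigma_i$. The case $\kappa=1$ is the quadratic problem of \cite{ZKH}. If $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, one may take $\Sigma_i=\sqrt{\mu_iL_i}\,I$ and $\kappa=\max_iL_i/\mu_i$. We allow singular $\Sigma_i$ because they occur in state-space models. Throughout, we put
\begin{equation}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad \frac{2\rho}{1-\rho}=\sqrt\kappa-1,\qquad\frac{2}{1-\rho}=\sqrt\kappa+1.
\label{eq:rho}
\end{equation}

\section{Primal-Dual Method of Multipliers}
\label{sec:pdmm}

\subsection{Message passing and parameter selection}

We use the message-passing form of PDMM from \cite{ZKH}. Each edge has a weight $P_{ij}=P_{ji}\succ0$ and holds one message in each direction. When node $i$ is activated, it computes
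\begin{align}
x_i&=\arg\min_y\Big[f_i(y)+\sum_{j\in\mathcal N_i}\tfrac12\|A_{i|j}y-m_{j\to i}\|^2_{P_{ij}^{-1}}\Big],\label{eq:x}\\
m_{i\to j}&=m_{j\to i}+c_{ij}-2A_{i|j}x_i,\qquad j\in\mathcal N_i.\label{eq:m}
\end{align}
The Kalman weights are computed from the model, starting at the leaves:
\begin{equation}
C_i=\Sigma_i+\sum_{j\in\ch(i)}A_{i|j}^TP_{ij}^{-1}A_{i|j},\qquad P_{i,p(i)}=A_{i|p(i)}C_i^{-1}A_{i|p(i)}^T\quad(i\ne r).
\label{eq:P}
\end{equation}

\begin{assumption}
\label{as:2}
The weights are given by \eqref{eq:P}, and all the matrices $C_i$ and $P_{ij}$ are positive definite.
\end{assumption}

Both assumptions are in force from now on. They make the objective in \eqref{eq:x} strongly convex, so $x_i$ is a Lipschitz function of the incoming messages.

\subsection{Updating schemes}

A \emph{schedule} specifies a set of nodes for each iteration. These nodes read the current messages and then apply \eqref{eq:x}--\eqref{eq:m}. The schedule is \emph{fair} if every node is activated infinitely often. \emph{Synchronous} PDMM activates all nodes at every iteration.

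A \emph{forward pass} activates the nodes other than $r$ one at a time, each after its children. A \emph{backward pass} activates all nodes one at a time, each after its parent. A \emph{sweep} is a forward pass followed by a backward pass. When sweeps are repeated, a message sent against the direction of the current pass is overwritten before it is read. We may therefore view a forward pass as a map from the downward messages to the upward messages, and a backward pass as a map in the other direction. For $\kappa=1$ a sweep is the procedure of \cite[Tables II and III]{ZKH}.

\subsection{Scattering form of a node update}

Consider two activations of node $i$ with arbitrary incoming messages. For each message, take the difference between the two cases and multiply it by $P_{ij}^{-1/2}$, where $(i,j)$ is its edge. We denote the normalized difference of $m_{j\to p(j)}$ by $u_j$ and that of $m_{p(j)\to j}$ by $d_j$. Thus node $i$ receives $w_i=[u_j]_{j\in\ch(i)}$ and $d_i$, and it sends $[d_j]_{j\in\ch(i)}$ and $u_i$. Let $e_i$ be the difference of the two estimates $x_i$. Blocks that refer to a missing parent or to missing children are empty.

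\begin{lemma}
\label{lem:node}
There are vectors $a_i,b_i$ with $\|a_i\|\le\rho\|b_i\|$ and $a_i-b_i=2\Sigma_i^{1/2}e_i$ such that
\begin{equation}
\big[b_i;[d_j]_{j\in\ch(i)}\big]=S_i[a_i;w_i]+U_id_i,\qquad u_i=U_i^T[a_i;w_i].
\label{eq:scat}
\end{equation}
The matrix $\left[\begin{smallmatrix}S_i&U_i\\U_i^T&0\end{smallmatrix}\right]$ depends only on the model, and it is symmetric and orthogonal. In particular,
\begin{equation}
U_i^TU_i=I,\qquad U_i^TS_i=0,\qquad \|S_iy\|^2+\|U_i^Ty\|^2=\|y\|^2\ \text{ for all }y.
\label{eq:orth}
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:node}.
\end{proof}

The zero block is the cancellation found in \cite[Lemma~1]{ZKH}. The mismatch between $f_i$ and $q_i$ enters only through $a_i$.

\begin{remark}
\label{rem:copy}
Two of our examples are chains with unit weights and $c_{ij}=0$, in which a scalar variable has coefficient $+1$ in a constraint with the child and $-1$ in a constraint with the parent. Then \eqref{eq:x}--\eqref{eq:m} give three rules. A variable with no cost that is tied to both neighbors passes both messages on unchanged. A variable with no cost that is tied only to the child returns the message multiplied by $-1$. A variable with cost $\sqrt\kappa\,x^2/2$ that is tied only to the parent returns the message multiplied by $\rho$.
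\end{remark}

\section{Convergence of PDMM with Kalman Weights over a Tree-Structured Graph}
\label{sec:conv}

\subsection{Synchronous PDMM}

We measure a collection of messages by $\|m\|_{P^{-1}}^2=\sum_i\sum_{j\in\mathcal N_i}\|m_{j\to i}\|^2_{P_{ij}^{-1}}$.

\begin{theorem}
\label{thm:syn}
The map formed by $2h$ synchronous iterations is a contraction with factor $\rho$ in the norm $\|\cdot\|_{P^{-1}}$. PDMM has a unique fixed point $m^\star$, and the corresponding estimate is the unique solution $x^\star$ of \eqref{eq:prob}. The factor $\rho$ is attained for every $h$ and $\kappa$.
\end{theorem}

\begin{proof}
Compare two runs, and let $s^k$ collect all normalized message differences after $k$ iterations. Equation \eqref{eq:scat} defines a linear system with state $s^k$, input $a^k$ and output $b^k$. By orthogonality, for every state and every input,
\begin{equation}
\|s^{k+1}\|^2+\|b^k\|^2=\|s^k\|^2+\|a^k\|^2.
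\label{eq:energy}
\end{equation}

Suppose first that the input is zero. Induction from the leaves gives $u_i^k=0$ for $k\ge h-\ell(i)+1$. Induction from the root then gives $d_i^k=0$ for $k\ge h+\ell(i)$. Hence $s^{2h}=0$. By linearity, for a general input the state $s^{2h}$ does not change if we replace $s^0$ by zero and keep the input. Summing \eqref{eq:energy} along this modified trajectory gives
\[
\|s^{2h}\|^2\le X,\qquad\text{where } X=\sum_{k=0}^{2h-1}\|a^k\|^2.
\]
Along the true trajectory we have $\|a^k\|\le\rho\|b^k\|$, so \eqref{eq:energy} gives $X\le\rho^2(X+\|s^0\|^2-\|s^{2h}\|^2)$. Therefore
\[
(1-\rho^2)\|s^{2h}\|^2\le(1-\rho^2)X\le\rho^2\big(\|s^0\|^2-\|s^{2h}\|^2\big),
\]
which is $\|s^{2h}\|\le\rho\|s^0\|$.

A map with a contractive power has a unique fixed point. At a fixed point, adding \eqref{eq:m} for the two directions of an edge shows that the constraint holds. Then $\lambda_{ij}=P_{ij}^{-1}(m_{j\to i}-A_{i|j}x_i)$ satisfies $\lambda_{ij}=\lambda_{ji}$, and \eqref{eq:x} gives $\nabla f_i(x_i)=\sum_jA_{i|j}^T\lambda_{ij}$. These are the optimality conditions of \eqref{eq:prob}. Conversely, any solution and its multipliers give the fixed point $m_{j\to i}=P_{ij}\lambda_{ij}+A_{i|j}x_i$. So the solution exists and is unique.

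For tightness, take scalar consensus on a chain with $h$ edges, rooted at one end. Give the leaf the model $x^2/2$ and the cost $\sqrt\kappa\,x^2/2$, and give all other nodes zero model and zero cost. All weights equal one. By Remark~\ref{rem:copy}, each message travels around a loop of length $2h$ and returns multiplied by $-\rho$.
\end{proof}

\subsection{Asynchronous PDMM with forward-backward sweeps}

The identity \eqref{eq:energy} holds because each message is read once. In repeated sweeps a message can be read twice, once in each direction of travel, and the argument breaks down. Instead we track two parts of the message differences:
\begin{equation}
\delta_i=E_iU_id_i,\qquad v_i=S_i[0;w_i].
\label{eq:dv}
\end{equation}
Here $E_i$ extracts the first block, so that $E_i[a_i;w_i]=a_i$, and $\delta_r=0$. The vector $\delta_i$ is the part of a downward difference that reaches the cost of node $i$. The vector $v_i$ is the part of the upward differences that node $i$ does not pass to its parent. Both are linear in the message differences. The next two lemmas bound each of them by the other.

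\begin{lemma}
\label{lem:fw}
The differences between any two forward passes satisfy
\[
\|v\|\le(\sqrt\kappa-1)\|\delta\|,\qquad \max_i\|u_i\|\le\tfrac12(\sqrt\kappa-1)\|\delta\|.
\]
\end{lemma}

\begin{proof}
The root is not activated, and we set $a_r=b_r=0$. Let $g_i=S_i[a_i;w_i]$ for all $i$. By \eqref{eq:orth},
\[
\|g_i\|^2+\|u_i\|^2=\|a_i\|^2+\sum_{j\in\ch(i)}\|u_j\|^2.
\]
Summing over the tree gives $\|g\|=\|a\|$, and summing over the subtree of $i$ gives $\|u_i\|\le\|a\|$. For $i\ne r$ we have $b_i=E_ig_i+\delta_i$. Hence $\|a\|\le\rho\|b\|\le\rho(\|a\|+\|\delta\|)$, and \eqref{eq:rho} gives $\|a\|\le\frac12(\sqrt\kappa-1)\|\delta\|$. Finally $v_i=g_i-S_i[a_i;0]$ and $\|S_i\|\le1$, so $\|v\|\le2\|a\|$.
\end{proof}

\begin{lemma}
\label{lem:bw}
There is $\gamma<1$, depending only on the model, such that the differences between any two backward passes satisfy
\[
\|\delta\|\le\gamma(\sqrt\kappa+1)\|v\|,\qquad \max_i\|d_i\|\le\|b\|\le\tfrac12(\sqrt\kappa+1)\|v\|.
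\]
\end{lemma}

\begin{proof}
Again let $g_i=S_i[a_i;w_i]=v_i+S_i[a_i;0]$. The backward pass obeys
\begin{equation}
\big[b_i;[d_j]_{j\in\ch(i)}\big]=g_i+U_id_i.
\label{eq:syn}
\end{equation}
The two terms on the right are orthogonal by \eqref{eq:orth}, so
\[
\|b_i\|^2+\sum_{j\in\ch(i)}\|d_j\|^2=\|g_i\|^2+\|d_i\|^2.
\]
Summing over the tree gives $\|b\|=\|g\|$, and summing over the ancestors of $i$ gives $\|d_i\|\le\|g\|$. Thus $\|b\|\le\|v\|+\|a\|\le\|v\|+\rho\|b\|$, and \eqref{eq:rho} gives $\|g\|=\|b\|\le\frac12(\sqrt\kappa+1)\|v\|$.

Now regard \eqref{eq:syn} and \eqref{eq:dv} as a linear map $g\mapsto\delta$, defined on all $g$ with $g_i$ in the range of $S_i$. Let $2\gamma$ be its norm. It remains to show that $\gamma<1$. We have $\delta_i=b_i-E_ig_i$ and $\|b\|=\|g\|$, so $\|\delta\|\le2\|g\|$. Equality requires $\|E_ig_i\|=\|g_i\|$ and $b_i=-E_ig_i$ for all $i$. The first condition says that only the first block of $g_i$ can be nonzero. Induction from the root in \eqref{eq:syn} then gives $d=0$, hence $\delta=0$ and $g=0$. Since the dimension is finite, $\gamma<1$.
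\end{proof}

Let $\delta^k$ be given by \eqref{eq:dv} for the difference between $m^\star$ and the downward messages after $k$ sweeps. Let $x^k$ be the estimate produced in the backward pass of sweep $k$.

\begin{theorem}
\label{thm:sweep}
For every initialization and every $k\ge0$,
\begin{equation}
\|\delta^{k+1}\|\le\gamma(\kappa-1)\|\delta^k\|,\qquad
\Big(\sum_i\|x_i^{k+1}-x_i^\star\|_{\Sigma_i}^2\Big)^{1/2}\le\frac{\kappa-\sqrt\kappa}{2}\,\|\delta^k\|,
\label{eq:sweep}
\end{equation}
with $\gamma<1$ as in Lemma~\ref{lem:bw}. The errors of all messages and estimates after sweep $k+1$ are at most a constant times $\|\delta^k\|$. In particular, the sweeps converge linearly to $x^\star$ whenever $\kappa\le2$.
\end{theorem}

\begin{proof}
Both passes leave $m^\star$ unchanged. Comparing sweep $k+1$ with a sweep started at $m^\star$, Lemmas~\ref{lem:fw} and \ref{lem:bw} give the first inequality. In the backward pass,
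\[
\Big(\sum_i\|e_i\|^2_{\Sigma_i}\Big)^{1/2}=\frac{\|a-b\|}{2}\le\frac{1+\rho}{2}\|b\|\le\frac{\sqrt\kappa}{2}\|v\|,
\]
and Lemma~\ref{lem:fw} gives the second inequality. The bounds on $\|u_i\|$ and $\|d_i\|$ control all messages read in the backward pass. The estimates and the messages that it writes are Lipschitz functions of these.
\end{proof}

The bound $\kappa-1$ holds for every height. It does not require the influence of distant nodes to decay, so no stability or observability condition is needed. Section~\ref{sec:kal} shows that it cannot be lowered.

\subsection{Asynchronous PDMM in an arbitrary order}

In a general schedule, different nodes may hold messages of very different ages. This costs one logarithmic factor in each of Lemmas~\ref{lem:fw} and \ref{lem:bw}. Put
\[
\Gamma_n=2\mathrm e\,(\lceil\log_2n\rceil+1).
\]

\begin{theorem}
\label{thm:any}
If $(\kappa-1)\Gamma_n^2<1$, then the messages converge to $m^\star$ and the estimates converge to $x^\star$ for every fair schedule and every initialization.
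\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:any}.
\end{proof}

Both logarithms are necessary, even on a chain and even when the true costs are a constant multiple of the model.

\begin{theorem}
\label{thm:bad}
Let $n=(2N+1)^2$ for an integer $N\ge1$, and suppose that $\rho>16/\ln^2n$. There are a chain with $n$ nodes and costs $f_i=\sqrt\kappa\,q_i$, a periodic fair schedule with one node per iteration, and an initialization for which the estimates are unbounded.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:bad}.
\end{proof}

Let $\kappa_n$ be the supremum of those $\kappa$ for which PDMM converges under all fair schedules, on all problems with at most $n$ nodes that satisfy our assumptions. Since $\kappa-1=4\rho/(1-\rho)^2$, the two theorems give $\kappa_n=1+\Theta(1/\log^2n)$ as $n\to\infty$.

\section{Relation to Kalman Smoothing}
\label{sec:kal}

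\subsection{Smoothing over a state-space model}

It is shown in \cite{ZKH} that estimation over a linear state-space model is an instance of \eqref{eq:prob} on a chain. The weights \eqref{eq:P} are then the prediction covariances, the forward pass is the Kalman filter, and a sweep is a smoother. Theorem~\ref{thm:sweep} allows the quadratic noise penalties to be replaced by any penalties that satisfy Assumption~\ref{as:1} with $\kappa<2$. Repeated sweeps with the original covariances then converge at a rate independent of the horizon.

For the converse it is enough to consider the scalar system
\[
z_{l+1}=Fz_l+G\omega_l,\qquad y_l=Hz_l+\nu_l,\qquad l=0,\dots,h-1,
\]
where $z_0$, $\omega_l$ and $\nu_l$ have unit variance and all observations are zero. Node $l<h$ has the variable $[\omega_l;z_l]$ and the model $q_l=\frac12(\omega_l^2+H^2z_l^2)$, with the prior term $\frac12z_0^2$ added at node $0$. The root $h$ has the variable $z_h$ and $q_h=0$. The constraints are $z_{l+1}-G\omega_l-Fz_l=0$. We impose
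\begin{equation}
G^2+\frac{F^2}{1+H^2}=1,
\label{eq:stat}
\end{equation}
which makes every Kalman weight equal to one. Assumption~\ref{as:2} holds.

\subsection{Exactness of the convergence factor}

\begin{theorem}
\label{thm:sharp}
Let $\eta>0$, $\eta\ne1$, and let $f_l=\eta q_l$ on the above chain, so that Assumption~\ref{as:1} holds with $\kappa=\max(\eta,1/\eta)^2$. A sweep acts linearly on the downward messages. The supremum of its spectral radius, over all $h$ and all $F,G,H$ satisfying \eqref{eq:stat}, equals $\kappa-1$.

If $\eta>\sqrt2$, there is a system with $0<F<1$, $G\ne0$ and $H\neq0$ on which the estimates are unbounded for almost every initialization.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sweep} gives the upper bound. For the lower bound, note that $m^\star=0$, so $u_l$ and $d_l$ are the messages themselves. A node $l$ with $0<l<h$ minimizes
\[
\tfrac\eta2(\omega^2+H^2z^2)+\tfrac12(z-u_{l-1})^2+\tfrac12(G\omega+Fz+d_l)^2
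\]
and sends $u_l=d_l+2(G\omega+Fz)$ and $d_{l-1}=u_{l-1}-2z$. Solving for $\omega$ and $z$ gives
\[
u_l=\tau u_{l-1}+\alpha d_l,\qquad d_{l-1}=\tau d_l-\beta u_{l-1},
\]
where $\Delta=(1+G^2/\eta)(1+\eta H^2)+F^2$ and
\[
\tau=\frac{2F}{\Delta},\qquad\alpha=\frac{2(1+\eta H^2)}{\Delta}-1,\qquad\beta=\frac{2(1+G^2/\eta)}{\Delta}-1.
\]
By \eqref{eq:stat}, node $0$ sends $u_0=\alpha_0d_0$ with $\alpha_0=(\eta-1)/(\eta+1)$. The root sends $d_{h-1}=-u_{h-1}$.

Let $J$ be the $h\times h$ lower shift matrix, and put
\[
K=(I-\tau J)^{-1},\qquad D=\mathrm{diag}(\alpha_0,\alpha,\dots,\alpha),\qquad B=\mathrm{diag}(\beta,\dots,\beta,1).
\]
A sweep multiplies $d$ by $-K^TBKD$. If $\alpha_0\alpha>0$, this matrix is similar, up to sign, to the symmetric matrix $|D|^{1/2}K^TBK|D|^{1/2}$. For $h\ge3$ we evaluate the Rayleigh quotient of the latter at
\[
K^{-1}[0;1;\dots;1;0]=[0;1;1-\tau;\dots;1-\tau;-\tau].
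\]
It follows that the spectral radius is at least
\begin{equation}
\frac{|\alpha\beta|\,(h-2)}{1+\tau^2+(h-3)(1-\tau)^2}.
\label{eq:ray}
\end{equation}
For $\tau\ne1$ this tends to $|\alpha\beta|/(1-\tau)^2$ as $h\to\infty$.

If $\eta>1$, take $H=0$, $0<F<1$ and $G^2=1-F^2$. Then $\alpha\Delta=G^2(1-1/\eta)>0$, $\beta\Delta=G^2(1+1/\eta)$ and $(1-\tau)\Delta=(1-F)^2+G^2/\eta$. Hence
\[
\frac{|\alpha\beta|}{(1-\tau)^2}=\frac{1-\eta^{-2}}{\big(\frac{1-F}{1+F}+\eta^{-1}\big)^2}\longrightarrow\eta^2-1\qquad\text{as }F\uparrow1.
\]
If $\eta<1$, take $G=0$, $F>1$ and $H^2=F^2-1$. Then $\alpha\Delta=H^2(\eta-1)<0$, $\beta\Delta=-H^2(1+\eta)$ and $(1-\tau)\Delta=(F-1)^2+\eta H^2$. Hence
\[
\frac{|\alpha\beta|}{(1-\tau)^2}=\frac{1-\eta^2}{\big(\frac{F-1}{F+1}+\eta\big)^2}\longrightarrow\eta^{-2}-1\qquad\text{as }F\downarrow1.
\]
In both cases $\alpha_0\alpha>0$, and the first claim follows.

If $\eta>\sqrt2$, fix $G$ and $h$ in the first family so that the spectral radius exceeds one. By continuity it still exceeds one for small $H\ne0$, with $F$ determined by \eqref{eq:stat}. The messages then grow exponentially for all initializations outside a proper subspace. If the estimates were bounded, \eqref{eq:m} would allow only linear growth.
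\end{proof}

For example, $\eta=2$, $F=0.9$, $H=0$ and $h=500$ make \eqref{eq:ray} larger than $1.09$, so the sweeps diverge. On the same problem and with the same weights, synchronous PDMM contracts by $1/3$ every $2h$ iterations.

\begin{remark}
Rescaling the model does not remove the threshold. Suppose that the curvature relative to the model is only known to lie in an interval $[\mu,L]$. By Theorems~\ref{thm:sweep} and \ref{thm:sharp}, the worst-case factor of a sweep is $\max(L,1/\mu)^2-1$. This is at least $L/\mu-1$, with equality exactly when $\mu L=1$. The geometric centering in Assumption~\ref{as:1} is therefore the best choice.
\end{remark}

\section{Conclusions}
\label{sec:end}

We have determined how much model error PDMM with Kalman weights can tolerate. Synchronous updating tolerates any finite $\kappa$, with the tight factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per $2h$ iterations. The forward-backward schedule of the Kalman smoother has worst-case factor $\kappa-1$ and tolerates exactly $\kappa\le2$. Arbitrary orders tolerate $\kappa-1$ of order $1/\log^2n$. The order of the updates has no effect on termination when the model is exact, but it decides between convergence and divergence when the model is not.

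Some questions remain open. Theorems~\ref{thm:any} and \ref{thm:bad} fix the order of $\kappa_n-1$ but not its constant. Assumption~\ref{as:1} excludes losses with flat pieces, such as the Huber loss. We also do not know how far averaging of the messages can move the threshold $\kappa=2$.

\appendices

\section{Proof for Lemma~\ref{lem:node}}
\label{app:node}

We drop the index $i$ where possible. By Assumption~\ref{as:1}, $f$ is convex and differs from a concave function by a quadratic, so it is continuously differentiable. Let $x,x'$ be the two estimates and $e=x-x'$. If $f$ is smooth, averaging its Hessian over the segment between them gives
\[
\nabla f(x)-\nabla f(x')=\bar\Sigma e,\qquad\kappa^{-1/2}\Sigma\preceq\bar\Sigma\preceq\kappa^{1/2}\Sigma.
\]
The same holds in general, because mollification preserves Assumption~\ref{as:1} and the set of admissible $\bar\Sigma$ is compact. Since $\bar\Sigma$ vanishes on the kernel of $\Sigma$, we can write $\bar\Sigma=\Sigma^{1/2}Z\Sigma^{1/2}$, where $Z$ is symmetric with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. Define
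\[
a=(I-Z)\Sigma^{1/2}e,\qquad b=-(I+Z)\Sigma^{1/2}e.
\]
Then $a-b=2\Sigma^{1/2}e$. Also $\|a\|\le\rho\|b\|$, since $|1-\zeta|\le\rho(1+\zeta)$ for all $\zeta\in[\kappa^{-1/2},\kappa^{1/2}]$.

Let $M$ be the vertical concatenation of $\Sigma^{1/2}$, the matrices $P_{ij}^{-1/2}A_{i|j}$ for $j\in\ch(i)$, and $Q=P_{i,p(i)}^{-1/2}A_{i|p(i)}$. Let $y=[a;w_i;d_i]$. Subtracting the optimality conditions of \eqref{eq:x} for the two activations, and using $\bar\Sigma e=\Sigma e-\Sigma^{1/2}a$, gives $M^TMe=M^Ty$. Here $M^TM=C+Q^TQ\succ0$. By \eqref{eq:m} and $b=a-2\Sigma^{1/2}e$,
\[
\big[b;[d_j]_{j\in\ch(i)};u_i\big]=y-2Me=\big(I-2M(M^TM)^{-1}M^T\big)y.
\]
The matrix on the right is a reflection, so it is symmetric and orthogonal.

By \eqref{eq:P} we have $QC^{-1}Q^T=I$, and so $(C+Q^TQ)C^{-1}Q^T=2Q^T$. The lower right block of the reflection is therefore
\[
I-2Q(C+Q^TQ)^{-1}Q^T=I-QC^{-1}Q^T=0.
\]
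This proves \eqref{eq:scat}. The identities \eqref{eq:orth} state that the square of the reflection is the identity.

\section{Proof for Theorem~\ref{thm:any}}
\label{app:any}

We first construct a norm on signals that changes by at most a factor $\Gamma_n$ when $n$ components are retimed separately. We then retime an arbitrary schedule so that it consists of forward passes, or of backward passes.

\begin{lemma}
\label{lem:norm}
For each $n\ge2$ there is a norm $\tn{\cdot}$ on maps from finite totally ordered sets to Euclidean spaces with the following properties.
\begin{enumerate}
\item[(i)] $\max_t\|g(t)\|^2\le2\tn g^2\le c_n\sum_t\|g(t)\|^2$, where $c_n$ depends only on $n$.
\item[(ii)] $\tn{g\circ\varphi}\le\tn g$ for every nondecreasing map $\varphi$.
\item[(iii)] If $\|\tilde g(t)\|\le\lambda\|g(t)\|$ and $\|\tilde g(t)-\tilde g(t')\|\le\lambda\|g(t)-g(t')\|$ for all $t,t'$, then $\tn{\tilde g}\le\lambda\tn g$.
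\item[(iv)] If $g=[g_1;\dots;g_n]$, then $\tn g^2\le\sum_i\tn{g_i}^2\le\Gamma_n^2\tn g^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2n\rceil$ and $\omega=L/(L+1)$. For a step function $\phi$ on $[0,1)$ and $j\ge0$, let $\mathbb E_j\phi$ be obtained by averaging $\phi$ over each dyadic cell of length $2^{-j}$. Put $\mathbb E_{-1}\phi=0$, and define
\[
\varepsilon_j(\phi)=2^{j/2}\|\phi-\mathbb E_j\phi\|_{L^2},\qquad
\|\phi\|_*^2=\sum_{j\ge-1}\omega^{2j}\varepsilon_j(\phi)^2,\qquad
\tn g=\sup_\chi\|g\circ\chi\|_*.
\]
The supremum is over all nondecreasing maps $\chi$ from $[0,1)$ to the domain of $g$.

Suppose that $\phi$ takes the values $y_1,y_2,\dots$ on the intervals of a partition. Then
\begin{equation}
\varepsilon_j(\phi)^2\le2\sum_k\|y_k\|^2\qquad\text{for all }j\ge-1.
\label{eq:step}
\end{equation}
This is clear for $j=-1$. For $j\ge0$, approximate $\phi$ by the function that equals $\phi$ on every cell contained in one interval and is zero on the remaining cells. Each interval meets at most two of the remaining cells, and $\mathbb E_j\phi$ is at least as good an approximation. This gives \eqref{eq:step}.

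The upper bound in (i) follows from \eqref{eq:step}, and the lower bound from constant maps $\chi$. Property (ii) is immediate. Property (iii) holds because, for $j\ge0$, a cell $I$ contributes $\frac1{2|I|}\iint_{I\times I}\|\phi(s)-\phi(s')\|^2\,ds\,ds'$ to $\|\phi-\mathbb E_j\phi\|^2_{L^2}$, while the term $j=-1$ is a multiple of $\|\phi\|_{L^2}^2$. The first inequality in (iv) holds because $\|\cdot\|_*^2$ is additive over components.

For the second inequality, take nondecreasing maps $\chi_1,\dots,\chi_n$. Let $\chi$ be a nondecreasing map for which each level set $\chi^{-1}(t)$ has length $\frac1n\sum_i|\chi_i^{-1}(t)|$. Let $\sigma_i$ map each interval $\chi_i^{-1}(t)$ of positive length affinely and increasingly onto $\chi^{-1}(t)$. Then $\chi_i=\chi\circ\sigma_i$ almost everywhere. The map $\sigma_i$ is increasing with slopes at least $1/n$, so composition with it multiplies $L^2$ norms by at most $\sqrt n\le2^{L/2}$.

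For a step function $\phi$ and $j\ge-1$, write
\[
\phi=(\phi-\mathbb E_{j+L}\phi)+\sum_{l=-1}^{j+L-1}(\mathbb E_{l+1}-\mathbb E_l)\phi
\]
and compose each term with $\sigma_i$. The first term contributes at most $\varepsilon_{j+L}(\phi)$ to $\varepsilon_j(\phi\circ\sigma_i)$. The term with index $l$ has one value on each of $2^{l+1}$ cells, and the squared norms of these values sum to
\[
2^{l+1}\|(\mathbb E_{l+1}-\mathbb E_l)\phi\|_{L^2}^2\le2\varepsilon_l(\phi)^2.
\]
The preimages of the cells under $\sigma_i$ are intervals, so by \eqref{eq:step} this term contributes at most $2\varepsilon_l(\phi)$. Hence $\varepsilon_j(\phi\circ\sigma_i)\le2\sum_{l=-1}^{j+L}\varepsilon_l(\phi)$. Young's convolution inequality now gives
\[
\|\phi\circ\sigma_i\|_*\le\frac{2\omega^{-L}}{1-\omega}\|\phi\|_*\le\Gamma_n\|\phi\|_*.
\]
Taking $\phi=g_i\circ\chi$ and summing over $i$, we obtain $\sum_i\|g_i\circ\chi_i\|_*^2\le\Gamma_n^2\|g\circ\chi\|_*^2\le\Gamma_n^2\tn g^2$.
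\end{proof}

Fix a fair schedule, in which iteration $t\ge0$ turns the messages at time $t$ into those at time $t+1$. Let $\pi_j(t)$ be the last iteration before $t$ at which $j$ is activated, or $0$ if there is none. Each $\pi_j$ is nondecreasing and unbounded, and $\pi_j(t)\le t$. Choose $t_0$ so that every node is activated before $t_0$. For $t\ge t_0$, the messages leaving $j$ at time $t$ are the result of applying \eqref{eq:x}--\eqref{eq:m} to the messages entering $j$ at time $\pi_j(t)$.

If $k=j_0,j_1,\dots,j_l=j$ is the path from $k$ to a proper descendant or ancestor $j$, put $\pi_{j\to k}=\pi_{j_l}\circ\dots\circ\pi_{j_1}$. For $S\ge t_0$, choose $S^+\ge S$ so that all these maps send $[S^+,\infty)$ into $[S,\infty)$. Intervals $[S,T]$ below consist of integers.

\begin{lemma}
\label{lem:clock}
Let $T\ge S^+$. There are a finite set $\Theta\subset\mathbb R$ and nondecreasing maps $\tau_j:\Theta\to[S,T]$ and $\theta_k:[S^+,T]\to\Theta$ such that $\tau_j\circ\theta_k=\pi_{j\to k}$ whenever $j$ is a proper descendant of $k$. The same holds, with other choices, for proper ancestors in place of descendants.
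\end{lemma}

\begin{proof}
In each case we define the maps $\theta_k$ and let $\Theta$ be the set of their values on $[S^+,T]$.

For descendants, extend each $\pi_j$ to $[0,\infty)$ by linear interpolation. Put $\psi_r(\theta)=\theta$ and $\psi_j=\pi_j\circ\psi_{p(j)}$. These maps are continuous, nondecreasing and onto $[0,\infty)$. Let $\theta_k(t)$ be the least $\theta$ with $\psi_k(\theta)=t$, and let $\tau_j(\theta)$ be the point of $[S,T]$ nearest to $\lfloor\psi_j(\theta)\rfloor$. The claim follows from $\psi_j=\pi_{j\to k}\circ\psi_k$.

For ancestors, define for integers $0\le t\le T$
\[
\theta_r(t)=t,\qquad\theta_k(t)=\theta_{p(k)}\big(\pi_{p(k)}(t)\big)+t\,(T+1)^{-\ell(k)}.
\]
By induction on the depth, $\theta_j(t+1)\ge\theta_j(t)+(T+1)^{-\ell(j)}$. If $j$ is a proper ancestor of $k$, then
\[
0\le\theta_k(t)-\theta_j\big(\pi_{j\to k}(t)\big)\le T\sum_{l=\ell(j)+1}^{\ell(k)}(T+1)^{-l}<(T+1)^{-\ell(j)}.
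\]
It therefore suffices to let $\tau_j(\theta)$ be the largest $t\in[S,T]$ with $\theta_j(t)\le\theta$, or $S$ if there is none.
\end{proof}

We can now prove the theorem. Let $d_i(t)$, $w_i(t)$, $\delta_i(t)$ and $v_i(t)$ refer to the difference between the messages at time $t$ and $m^\star$. Define
\[
[\delta]_{S,T}^2=\sum_i\tn{\,\delta_i|_{[S,T]}\,}^2,
\]
and define $[v]_{S,T}$ in the same way. We claim that for $S\ge t_0$ and $T\ge S^+$,
\begin{equation}
[v]_{S^+,T}\le\Gamma_n(\sqrt\kappa-1)[\delta]_{S,T},\qquad
[\delta]_{S^+,T}\le\Gamma_n(\sqrt\kappa+1)[v]_{S,T}.
\label{eq:gain}
\end{equation}

Let $t\ge S^+$, and trace the messages entering $k$ from its children back to the leaves. This shows that $w_k(t)$ is also the result of any forward pass whose input has the error $d_j(\pi_{j\to k}(t))$ at each proper descendant $j$ of $k$. Take the maps of Lemma~\ref{lem:clock} for descendants. For $\theta\in\Theta$, run a forward pass with the input errors $d_j(\tau_j(\theta))$, and let $\tilde v(\theta)$ be the vector $v$ of its output error. Then $v_k=\tilde v_k\circ\theta_k$ on $[S^+,T]$.

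Apply Lemma~\ref{lem:fw} to two of these passes, and also to one of them and the pass at $m^\star$. This gives the hypotheses of (iii) with $\tilde g=\tilde v$, $g=[\delta_j\circ\tau_j]_j$ and $\lambda=\sqrt\kappa-1$. By (ii)--(iv),
\[
[v]_{S^+,T}\le\Big(\sum_k\tn{\tilde v_k}^2\Big)^{1/2}\le\Gamma_n\tn{\tilde v}\le\Gamma_n(\sqrt\kappa-1)\tn g\le\Gamma_n(\sqrt\kappa-1)[\delta]_{S,T}.
\]

Likewise, $d_k(t)$ is the result of any backward pass whose input has the error $w_j(\pi_{j\to k}(t))$ at each proper ancestor $j$ of $k$. Take the maps for ancestors, run backward passes with the input errors $w_j(\tau_j(\theta))$, and use Lemma~\ref{lem:bw} with $g=[v_j\circ\tau_j]_j$. The same chain of inequalities gives the second half of \eqref{eq:gain}.

Let $\vartheta=\Gamma_n^2(\kappa-1)<1$ and $t_{l+1}=(t_l^+)^+$. By \eqref{eq:gain}, $[\delta]_{t_{l+1},T}\le\vartheta[\delta]_{t_l,T}$ for $T\ge t_{l+1}$. On $[t_0,T]$, the signals $\delta_i(t)$ and $\delta_i(\max(t,t_1))$ differ only for $t<t_1$. So (i) and (ii) give a constant $c$, independent of $T\ge t_1$, with
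\[
[\delta]_{t_0,T}\le[\delta]_{t_1,T}+c\le\vartheta[\delta]_{t_0,T}+c.
\]
Consequently $[\delta]_{t_l,T}\le c\,\vartheta^l/(1-\vartheta)$ for all $l\ge1$ and $T\ge t_l$. By (i) and \eqref{eq:gain}, $\delta(t)\to0$ and $v(t)\to0$.

Finally, represent $w_k(t)$ and $d_k(t)$ by single passes as above, with zero input error at all other nodes. The bounds on $\|u_i\|$ and $\|d_i\|$ in Lemmas~\ref{lem:fw} and \ref{lem:bw} show that all message errors tend to zero. The estimates converge by continuity.

\section{Proof for Theorem~\ref{thm:bad}}
\label{app:bad}

\subsubsection*{An orthogonal matrix}
Define the $N\times N$ matrix
\[
W_{kj}=\frac1{N\sin\big(\pi(N+\frac32-j-k)/N\big)}.
\]
In each row the angles run, modulo $\pi$, through $\phi_l=\pi(l+\frac12)/N$ for $l=0,\dots,N-1$. The rows have unit norm by the identity $\sum_l\sin^{-2}\phi_l=N^2$. Two distinct rows have angles that differ by a constant $\psi\notin\pi\mathbb Z$, and
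\[
\frac1{\sin\phi\,\sin(\phi+\psi)}=\frac{\cot\phi-\cot(\phi+\psi)}{\sin\psi}
\]
sums to zero over a row. So $W$ is orthogonal.

Write $W=W_++W_-$, where $W_+$ keeps the entries with $j+k\le N+1$. These are exactly the positive entries. Every row of $W_+-W_-$ therefore has the sum $\frac1N\sum_l1/\sin\phi_l$. The inequality $\sin\phi\le4\phi(\pi-\phi)/\pi^2$ on $[0,\pi]$ gives
\begin{equation}
\|W_+-W_-\|\ge\frac12\sum_{l=0}^{N-1}\frac1{l+\frac12}\ge\frac12\ln(2N+1)=\frac14\ln n.
\label{eq:tri}
\end{equation}

\subsubsection*{The problem}
Let $M=2N+2$. The nodes are the $n$ integers from $-NM$ to $NM$, and the root is $NM$. Upward messages thus move to the right. For $j=1,\dots,N$, the nodes $-jM,\dots,0$ hold copies of a scalar $\xi_j$. For $k=1,\dots,N$, the nodes $1,\dots,kM$ hold copies of a scalar $\zeta_k$. The edge $(0,1)$ imposes $\zeta-W\xi=0$. Every other edge equates the copies held by both of its ends, with the signs of Remark~\ref{rem:copy}. Node $-jM$ has the model $\xi_j^2/2$, all other models are zero, and $f_i=\sqrt\kappa\,q_i$.

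Recursion \eqref{eq:P} gives $C_i=I$ and $P_{ij}=I$ everywhere. By \eqref{eq:x}--\eqref{eq:m}, node $0$ applies $W$ to the rightward message and $W^T$ to the leftward message. By Remark~\ref{rem:copy}, node $-jM$ returns coordinate $j$ multiplied by $\rho$, node $kM$ returns coordinate $k$ multiplied by $-1$, and all other coordinates are passed on unchanged.

\subsubsection*{The schedule}
A period consists of $N$ rightward passes followed by $N$ leftward passes. For $p=1,\dots,N$, rightward pass $p$ activates, in increasing order, the nodes that lie in
\[
\big[-pM-N-1,\ (N+1-p)M+N+1\big].
\]
Leftward pass $p$ is its mirror image under $i\mapsto-i$. Every node is activated in every period.

Suppose that at the start of period $t$ there are vectors $\alpha^t,\alpha^{t-1},\beta^{t-1}\in\mathbb R^N$ such that, for all $j$ and $k$:
\begin{enumerate}
\item[(a)] coordinate $j$ of the leftward messages entering $-jM,\dots,-jM+N-1$ equals $\alpha_j^t/\rho$;
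\item[(b)] coordinate $j$ of the rightward messages entering $-jM+N+1,\dots,0$ equals $\alpha_j^{t-1}$;
\item[(c)] coordinate $k$ of the leftward messages entering $0,\dots,kM-1$ equals $\beta_k^{t-1}$.
\end{enumerate}
These conditions concern different message coordinates. They can therefore be imposed at $t=0$ for any three vectors.

During a rightward pass, each node reads the leftward message that was present before the pass. Each range in (a) and (c) thus loses at most its rightmost node per pass. In particular, node $-jM$ sends $\alpha_j^t$ to the right whenever it is activated in the $N$ rightward passes, that is, in the passes $p\ge j$. For $p<N$, the first node of pass $p$ reads a rightward message that no earlier pass of the period has changed. By (b), its coordinates $j>p$ equal $\alpha_j^{t-1}$. So in pass $p$, node $0$ receives $\alpha_j^t$ in the coordinates $j\le p$ and $\alpha_j^{t-1}$ in the others.

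The last rightward pass that activates the nodes $kM-N,\dots,kM-1$ is $p=N+1-k$. Define
\begin{equation}
\beta^t=-\big(W_+\alpha^t+W_-\alpha^{t-1}\big).
\label{eq:rec1}
\end{equation}
After the rightward passes we then have:
\begin{enumerate}
\item[(a$'$)] coordinate $k$ of the rightward messages entering $kM-N+1,\dots,kM$ equals $-\beta_k^t$;
\item[(b$'$)] coordinate $k$ of the leftward messages entering $0,\dots,kM-N-1$ equals $\beta_k^{t-1}$;
\item[(c$'$)] coordinate $j$ of the rightward messages entering $-jM+1,\dots,0$ equals $\alpha_j^t$.
\end{enumerate}
Here (c$'$) holds because pass $N$ starts at the leaf. These statements are the mirror images of (a)--(c), with the factor $-1$ in place of $\rho$. The same argument applied to the leftward passes shows that (a)--(c) hold at the start of period $t+1$, with
\begin{equation}
\alpha^{t+1}=\rho\big(W_+^T\beta^t+W_-^T\beta^{t-1}\big).
\label{eq:rec2}
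\end{equation}

\subsubsection*{A growing solution}
For $s\ge1$ let $X_s=W_+-W_-/s$. The function $s\mapsto\rho\|X_s\|^2$ is continuous and bounded. By \eqref{eq:tri} and the hypothesis on $\rho$, it exceeds one at $s=1$. Hence there are $s>1$ and $\alpha\ne0$ with $\rho X_s^TX_s\alpha=s\alpha$. The sequences
\[
\alpha^t=(-s)^t\alpha,\qquad\beta^t=-(-s)^tX_s\alpha,\qquad t\ge-1,
\]
satisfy \eqref{eq:rec1} and \eqref{eq:rec2} for all $t\ge0$. With the corresponding initialization the messages grow exponentially. By \eqref{eq:m}, bounded estimates would allow only linear growth, so the estimates are unbounded.

\end{document}
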